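# The Complexity of Planning in Linearly Parameterized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Strehl and Littman showed that linearly parameterized Markov decision processes (MDPs) can be learned from polynomially much experience, and left open the cost of the planning involved. We determine that cost for planners that know the dynamics matrix and access the features and rewards through evaluations and one-step tracking calls. For state dimension $n_S\ge10$, noise level $\sigma\le1$, horizon $H=1/(1-\gamma)\ge2$, and accuracy $\epsilon$ at most a small constant times $H$, put $K=H\,(n_S/(\sigma^2\epsilon))^{2/3}$. If the features are affine and the reward is concave in the action, and $K\le n_S$, planning costs $e^{\Theta(K)}$ up to polynomial factors. If $K>n_S$, or if the features are unrestricted, the exponent is $n_S$ up to a logarithmic factor. The lower bounds are unconditional in this model and also apply to learning agents.

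## Introduction

In a linearly parameterized MDP, the next state is a linear function of known state-action features, plus Gaussian noise. Strehl and Littman (2007) proved that their KWIK-RMAX algorithm explores such MDPs with polynomial sample complexity. It repeatedly solves a continuous MDP, and they asked in their Section 2.4 how hard this is. They pointed to discretization, which is exponential in the dimension, and to sparse sampling, which is exponential in the horizon. Later work strengthened the statistical guarantees (Walsh et al., 2009; Kakade et al., 2020) but did not settle the cost of planning.

We give upper and lower bounds in terms of one quantity,

$$K=H\left(\frac{n_S}{\sigma^2\epsilon}\right)^{2/3},\qquad H=\frac1{1-\gamma}. \tag{1}$$

Call an MDP *control-affine* if its features are affine and its reward is concave in the action. Both may depend on the state in any measurable way. The planner may evaluate features and rewards, and may ask for the action that best tracks a target next state. Under the parameter restrictions in the abstract, and ignoring factors polynomial in $H$ and the dimensions, the costs are as follows.

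| Class | Lower bound | Upper bound |
|---|---|---|
| Control-affine, $K\le n_S$ | $e^{\Omega(K)}$ | $e^{O(K)}$ |
| Control-affine, $K>n_S$ | $e^{\Omega(n_S)}$ | $e^{O(n_S\log 2K)}$ |
| Unrestricted features | $e^{\Omega(n_S)}$ | $e^{O(n_S\log 2K)}$ |

The first row is our main result. It is tight in dimension, noise, accuracy and horizon simultaneously. For fixed $\sigma$ and fixed small relative accuracy $\epsilon/H$, its exponent is $H^{1/3}n_S^{2/3}$. Thus polynomial sample complexity cannot be accompanied by polynomially many calls to the model. Yet control-affine planning need not be exponential in either the dimension or the horizon.

Section 1 solves a single Bellman backup, with an error that adapts to the variance of the next value. Section 2 turns this into a planner. Section 3 proves the lower bounds, using an MDP that accumulates a faint signal over the whole horizon.

# 1 One-Step Planning

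A backup maximizes an immediate reward plus a Gaussian average of a value function. The second term is generally not concave. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{\rm F}$ the Frobenius norm.

**Definition 1 (Backup Problem)** *An instance consists of a compact convex set $A\subset\mathbb R^{n_A}$, continuous maps $R:A\to[0,1]$ and $\varphi:A\to\mathbb R^n$ with $\|\varphi\|\le1$, a $d\times n$ matrix $B$ with $\|B\|_{\rm F}\le F$, and a measurable $f:\mathbb R^d\to[0,H]$, where $H\ge1$. With $w\sim N(0,2I)$, write*

$$z(a)=B\varphi(a),\qquad Y_a=f(z(a)+w),\qquad J(a)=R(a)+EY_a .$$

*The instance is **affine** if $\varphi$ is affine and $R$ is concave. An algorithm knows $B,F,H$ and may evaluate $R,\varphi,f$. It may also make a **tracking call** $(p,\kappa)$, with $p\in\mathbb R^d$ and $\kappa\ge0$, which returns a maximizer of $\kappa R(a)-\|z(a)-p\|^2$.*

Cost counts calls, elementary real operations, and uniform or Gaussian draws. For an affine instance, a tracking call is a convex program.

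Fix $\theta\in(0,1/2]$ and $\delta\in(0,1)$, and put

$$\kappa=\theta/H,\qquad J^\circ=\max_a\{J(a)-\kappa\operatorname{Var}Y_a\}.$$

**Definition 2** *An algorithm with random seed $\omega$ is **admissible** if it outputs $\hat a\in A$ and $\hat v\in[0,1+\sup f]$ such that:*

1. *With probability at least $1-\delta$,*
$$J^\circ-4\theta\le\hat v\le J(\hat a)+\theta. \tag{2}$$
2. *It evaluates $f$ only on a finite set $X(\omega)$. Neither this set nor the law of $\omega$ depends on $R$, $\varphi$ or $f$.*

The variance term will give the optimal dependence on the horizon. The second condition lets all states share one table of values.

## 1.1 Solution

Set

$$K_1=(F^4H/\theta^2)^{1/3},\qquad m=\lceil2K_1^2/F^2\rceil,\qquad N=\lceil Hd\rceil .$$

A *probe at $z$* draws independent $\xi\sim N(z,I)$ and $g_1,\dots,g_N\sim N(0,I)$, and reads each $f(\xi+g_i)$.

---

**Algorithm 1** Restarted Backup

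1. For each $b\in\{0,\dots,\lfloor H\rfloor\}$, perform $\lceil e^{2K_1+2}\ln(3/\delta)\rceil$ independent runs. A run starts at $p_1=Bg/\sqrt{K_1}$ with $g\sim N(0,I_n)$. For $t=1,\dots,m$:
   - Let $a_t$ answer the tracking call $(p_t,\kappa)$. Record it as a candidate and put $z_t=z(a_t)$.
   - Draw $\lambda$ uniformly from $[0,1]$ and put $h=(f-b)-\kappa\lambda(f-b)^2$.
   - Probe at $z_t$. Set $u=\frac1N\sum_i h(\xi+g_i)g_i$ and $p_{t+1}=z_t+\kappa u/2$.
2. Let $N_c$ be the number of candidates, counted with repetition. Estimate $J(a)$ for each candidate by $R(a)$ plus the average of $f(\xi+g_1)$ over $\lceil H^2\theta^{-2}\ln(6N_c/\delta)\rceil$ probes at $z(a)$.
3. Output the candidate with the largest estimate, together with that estimate.

---

**Theorem 1** *(a) With probes implemented as in Step 2 of the proof, Algorithm 1 is admissible for affine instances and costs $e^{O(K_1)}$. (b) For arbitrary instances there is an admissible algorithm of cost $(d(2+F)H/\theta)^{O(d)}$. Both bounds include listing $X(\omega)$ and omit a factor polynomial in $d,n,n_A,H,1/\theta,1/\delta$.*

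Imagine that each probe were made at a random point between the current iterate and the optimum. By the fundamental theorem of calculus, the expected step would make progress as it does for a concave objective. The actual Gaussian probes imitate these imaginary ones with probability $e^{-O(K_1)}$. The quadratic term in $h$ cancels the variance met along the segment, so only the variance at the optimum matters.

## 1.2 Analysis

Let $a^*$ attain $J^\circ$, and put $z^*=z(a^*)$ and $D_t=\|p_t-z^*\|^2$. The first two lemmas concern an affine instance and a run with $b=\lfloor EY_{a^*}\rfloor$.

**Lemma 1** *We always have*
$$\|z_t-z^*\|^2\le D_t+\kappa\,(R(a_t)-R(a^*)). \tag{3}$$
*If the probe in step $t$ is moved to $z^\lambda=z_t+\lambda(z^*-z_t)$, then, conditionally on the past,*
$$ED_{t+1}\le D_t-\kappa\,(J^\circ-J(a_t)-2\theta). \tag{4}$$

**Proof:** Let $\Psi(a)=\kappa R(a)-\|z(a)-p_t\|^2$. For $0<\eta<1$,

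$$\Psi(a_t)\ge\Psi((1-\eta)a_t+\eta a^*)\ge(1-\eta)\Psi(a_t)+\eta\Psi(a^*)+\eta(1-\eta)\|z_t-z^*\|^2 .$$

Rearranging and letting $\eta\to0$ gives $\Psi(a_t)-\Psi(a^*)\ge\|z_t-z^*\|^2$, which implies (3).

Define the smooth functions $W(z)=Ef(z+w)$ and $S(z)=E(f(z+w)-b)^2$, and let $\bar S=\int_0^1S(z^\lambda)\,d\lambda$. Differentiating the Gaussian density gives $E[u\mid\lambda]=\nabla W(z^\lambda)-\kappa\lambda\nabla S(z^\lambda)$. Integration by parts in $\lambda$ then gives

$$E\langle u,z^*-z_t\rangle=W(z^*)-W(z_t)-\kappa S(z^*)+\kappa\bar S .$$

For fixed $\xi$ and $\lambda$, Bessel's inequality gives $\|E\,h(\xi+g_1)g_1\|^2\le E\,h(\xi+g_1)^2$. Since $|h|\le2|f-b|\le2H$,

$$E\|u\|^2\le4\bar S+4H^2d/N\le4\bar S+4H .$$

Now expand $D_{t+1}=\|z_t-z^*+\kappa u/2\|^2$. The terms in $\bar S$ cancel, leaving

$$ED_{t+1}\le\|z_t-z^*\|^2-\kappa\,[W(z^*)-W(z_t)-\kappa S(z^*)-\theta].$$

Together with (3) and $\kappa S(z^*)\le\kappa\operatorname{Var}Y_{a^*}+\theta$, this proves (4). $\square$

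Call an action $a$ *good* if $J(a)\ge J^\circ-3\theta$.

**Lemma 2** *The run records a good candidate with probability at least $e^{-2K_1-2}$.*

**Proof:** Let $\tau$ be the index of the first good candidate, or $\infty$ if there is none. Let $P$ be the law of the run. Define a second law $\tilde P$ by giving $g$ the mean $\sqrt{K_1}\varphi(a^*)$ and moving the probe to $z^\lambda$ in every step $t<\tau$. Then $\tilde ED_1\le F^2/K_1$, and (4) gives

$$\tilde E[D_{t+1}1_{\tau>t}]\le\tilde E[D_t1_{\tau>t-1}]-\kappa\theta\,\tilde P(\tau>t).$$

Hence $\tilde E[D_t1_{\tau>t}]\le F^2/K_1$ for all $t\le m$, and $m\kappa\theta\tilde P(\tau>m)\le F^2/K_1$. Since $\kappa\theta=F^4/K_1^3$, we obtain $\tilde P(\tau\le m)\ge1/2$.

This event depends only on $g$ and the first $m-1$ steps. On those variables, the chain rule for relative entropy and (3) give

$$\mathrm{KL}(\tilde P\|P)\le\frac{K_1}2+\frac16\sum_{t<m}\tilde E\big[\|z_t-z^*\|^21_{\tau>t}\big]\le\frac{K_1}2+\frac{K_1^2}{3F^2}\Big(\frac{F^2}{K_1}+\kappa\Big).$$

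Because $\kappa\le\theta/\sqrt H=F^2K_1^{-3/2}$, this is at most $\frac56K_1+\frac13\sqrt{K_1}\le K_1+\frac16$. Data processing gives

$$\mathrm{KL}(\tilde P\|P)\ge\tilde P(\tau\le m)\ln\frac1{P(\tau\le m)}-\ln2 ,$$

and the claim follows. $\square$

Let $\mathcal E=\{B\varphi:\|\varphi\|\le1\}$, and let $\nu_z$ be the density of $N(z,I)$.

**Lemma 3** *For each of the values $\Xi=e^F$ and $\Xi=2(1+F^2)^{d/2}$, there is an explicit Gaussian density $q$ with $\int\nu_z^2/q\le\Xi$ for all $z\in\mathcal E$.*

**Proof:** Let $q$ be the density of $N(0,I+\Sigma)$ with $\Sigma\succeq0$. Integrating in an eigenbasis of $\Sigma$,

$$\int\frac{\nu_z^2}q=\frac{\det(I+\Sigma)}{\sqrt{\det(I+2\Sigma)}}\,e^{z^T(I+2\Sigma)^{-1}z}\le\sqrt{\det(I+\Sigma)}\,e^{z^T(I+2\Sigma)^{-1}z}.$$

For $\Sigma=BB^T/F$, both $\operatorname{tr}\Sigma/2$ and the exponent are at most $F/2$. For $\Sigma=F^2I$, the exponent is at most $1/2$. $\square$

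**Proof:** (of Theorem 1)

**Step 1: accuracy.** With exact probes, Lemma 2 shows that some candidate is good, except with probability $\delta/3$. By Hoeffding's inequality, all estimates are within $\theta$ of the truth, except with probability $\delta/3$. These two events imply (2).

**Step 2: drawing the probes in advance.** The number $N_p$ of probes is deterministic, and each is made at a point of $\mathcal E$. Take $q$ from Lemma 3 with $\Xi=e^F$, and let $\Lambda=\lceil6\Xi N_p/\delta\rceil$.

For each probe, the seed contains a separate list of $2\Lambda^2$ independent tuples $(\xi,g_1,\dots,g_N,U)$. Here $\xi\sim q$, the $g_i$ are standard Gaussian, and $U$ is uniform on $[0,1]$. To probe at $z$, use the first tuple with $U\le\nu_z(\xi)/(\Lambda q(\xi))$, or the first tuple if none qualifies. The set $X(\omega)$ consists of all the points $\xi+g_i$.

An accepted $\xi$ has density $\min(\nu_z,\Lambda q)/Z$. Markov's inequality gives $1-Z\le\Xi/\Lambda\le1/2$, so this density is within $\Xi/\Lambda$ of $\nu_z$ in total variation. Each tuple is accepted with probability at least $1/(2\Lambda)$, so none is accepted with probability at most $e^{-\Lambda}\le\Xi/\Lambda$. Coupling the probes one at a time, the law of the output changes by at most $2N_p\Xi/\Lambda\le\delta/3$.

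Since $F\le1+K_1$ and $m=\lceil2\sqrt{K_1H}/\theta\rceil$, the cost is as stated in (a).

**Step 3: arbitrary instances.** Put $\kappa'=(\theta/(3H))^2$. Take a grid that comes within $\sqrt{\kappa'\theta}$ of every point of the ball of radius $F$. As candidates, use the answers to the calls $(p,\kappa')$ at all grid points $p$.

For the grid point nearest to $z^*$, the answer $a$ satisfies

$$\kappa'R(a)-\|z(a)-p\|^2\ge\kappa'R(a^*)-\kappa'\theta .$$

Thus $R(a)\ge R(a^*)-\theta$ and $\|z(a)-z^*\|\le3\sqrt{\kappa'}=\theta/H$. The function $W$ is $H$-Lipschitz by Bessel's inequality, so $a$ is good. Repeating Steps 1 and 2 with the second value of $\Xi$ proves (b). $\square$

## 1.3 Notes

For affine instances, tracking calls need only be solved to inverse-polynomial accuracy. An answer that is $\zeta$-suboptimal has its image within $\sqrt\zeta$ of the exact one. This adds at most $\zeta+4F\sqrt\zeta$ to the right side of (3).

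For a finite action set, every action can be made a candidate. The cost is then $e^{O(F)}$ times a polynomial that also involves $|A|$. The horizon enters the exponent only because of the search over continuous actions.

## 1.4 Related Work

The gradient estimator is the usual one for Gaussian smoothing (Nesterov & Spokoiny, 2017). Global guarantees for smoothing methods typically assume a favorable landscape, as in Yi et al. (2026). Bounding the chance that a restart walks toward a fixed solution follows the spirit of Schöning (1999). The correction in $h$ is adapted from second-order regret bounds (Cesa-Bianchi et al., 2007). Jain et al. (2019) obtain a two-thirds exponent from a Frobenius norm in a different problem, mean-field approximation of Ising models.

# 2 Application to Planning

## 2.1 Problem Formulation

We use the model of Strehl and Littman (2007). States lie in $\mathbb R^{n_S}$ and evolve by

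$$s_{t+1}=M\phi(s_t,a_t)+w_t,\qquad w_t\sim N(0,\sigma^2I).$$

The features $\phi$ lie in the unit ball of $\mathbb R^n$, the rows of $M$ have norm at most $1$, and $R(s,a)\in[0,1]$. Actions lie in a compact convex set $A\subset\mathbb R^{n_A}$. (Composing with the projection onto $A$ recovers their action space $\mathbb R^{n_A}$.) Both $\phi$ and $R$ are measurable, and continuous in $a$. The optimal discounted value is $V^*$.

The MDP is *control-affine* if every $\phi(s,\cdot)$ is affine and every $R(s,\cdot)$ is concave. The dynamics studied by Abbeel and Ng (2005), from which this model derives, are affine in the action.

An agent knows $M,A,\sigma,\gamma$. A *call* may be made at any state $s$. It either evaluates $\phi(s,a)$ and $R(s,a)$, or returns a maximizer of $\kappa R(s,a)-\|M\phi(s,a)-p\|^2$ for chosen $p$ and $\kappa\ge0$. A measurable rule for breaking ties is part of the instance. An *$\epsilon$-planner* has expected return at least $V^*(s_0)-\epsilon$ from every start state $s_0$. The expectation includes its own randomness.

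From now on, $0<\sigma\le1$ and $0<\epsilon\le H$. Then $K\ge1$, and each of $H,n_S,1/\sigma,1/\epsilon$ is at most $K^3$.

## 2.2 Algorithm

Multiply states by $\sqrt2/\sigma$. The noise becomes $N(0,2I)$ and the matrix becomes $B=\sqrt2M/\sigma$, so we may take $d=n_S$ and $F=\sqrt{2n_S}/\sigma$. Choose a backup algorithm from Theorem 1, with its value of $\Xi$, and set

$$\theta=\frac\epsilon{10H},\qquad\delta=\frac{\theta^2}{H^2\Xi},\qquad D=\lceil H\ln(1/\theta)\rceil .$$

---

**Algorithm 2** Planning with Shared Tables

1. Draw independent seeds $\omega_0,\dots,\omega_{D-1}$, and put $\hat V_D=0$.
2. Define $(\pi_j(s),\hat V_j(s))$ as the output of the backup algorithm, with seed $\omega_j$, on the instance $R(s,\cdot)$, $\phi(s,\cdot)$, $f=\gamma\hat V_{j+1}$.
3. For $j=D-1,\dots,1$, tabulate $\hat V_j$ on $X(\omega_{j-1})$.
4. At time $j<D$, compute and play $\pi_j(s_j)$. Afterwards repeat the last action.

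---

**Theorem 2** *For $\sigma\le1$ and $\epsilon\le H$, Algorithm 2 is an $\epsilon$-planner. Its total cost is $e^{O(K)}\operatorname{poly}(n,n_A)$ for control-affine MDPs, and $(2K)^{O(n_S)}\operatorname{poly}(n,n_A)$ in general.*

## 2.3 Analysis

**Proof:** (of Theorem 2) By Definition 2, each backup needs only tabulated values. Also $0\le\hat V_j\le H$ by induction, since $1+\gamma H=H$. The cost follows from Theorem 1 and $K_1=400^{1/3}K$.

**Step 1: failed backups are rarely visited.** Let $\mathcal B_j$ be the set of states at which (2) fails in stage $j$. Since $\hat V_{j+1}$ is independent of $\omega_j$, each fixed state lies in $\mathcal B_j$ with probability at most $\delta$.

Given the seeds, put $\alpha(\xi)=\Pr(\xi+g\in\mathcal B_j)$ for $g\sim N(0,I)$. For $j\ge1$, given the seeds and the past, the probability that $s_j\in\mathcal B_j$ is $\int\nu_z\alpha$ for some $z\in\mathcal E$. By Cauchy–Schwarz this is at most $(\Xi\int q\alpha)^{1/2}$. Fubini's theorem gives $E\int q\alpha\le\delta$. So under every policy, including one that depends on the seeds,

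$$\Pr(s_j\in\mathcal B_j)\le\sqrt{\Xi\delta}=\theta/H. \tag{5}$$

This also holds for $j=0$, since $\delta\le\theta/H$.

**Step 2: the policy earns its estimate.** For all $s$, with $s'$ the successor under $\pi_j(s)$,

$$\hat V_j(s)\le R(s,\pi_j(s))+\gamma E\hat V_{j+1}(s')+\theta+H1_{\mathcal B_j}(s).$$

Take the discounted sum along the algorithm's trajectory and use (5). The expected return is at least $E\hat V_0(s_0)-2H\theta$.

**Step 3: the estimate is nearly optimal.** Let $\psi(x)=x-\kappa x^2$. On $[0,H]$ it is nonnegative, increasing and $1$-Lipschitz. Fix $s\notin\mathcal B_j$ and any action $a$, with successor $s'$. Put

$$R=R(s,a),\qquad Y=\gamma\hat V_{j+1}(s'),\qquad x=EY-\kappa\operatorname{Var}Y .$$

Since $\operatorname{Var}Y\le H\,EY$, we have $0\le x\le EY\le\gamma H$. By (2),

$$\psi(\hat V_j(s))\ge\psi(R+x)-4\theta\ge R+\psi(x)-6\theta .$$

Moreover,

$$\psi(x)\ge x-\kappa(EY)^2=E\psi(Y)\ge\gamma E\psi(\hat V_{j+1}(s')).$$

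Hence, for all $s$ and $a$,

$$\psi(\hat V_j(s))\ge R(s,a)+\gamma E\psi(\hat V_{j+1}(s'))-6\theta-H1_{\mathcal B_j}(s).$$

Take the discounted sum along an arbitrary policy, using (5) and $\gamma^D\le\theta$. This gives $E\hat V_0(s_0)\ge E\psi(\hat V_0(s_0))\ge V^*(s_0)-8H\theta$. With Step 2, the total loss is at most $10H\theta=\epsilon$. $\square$

# 3 Lower Bounds

Define an agent's expected shortfall at time $t$ by

$$\mathrm{gap}_t=E\Big[V^*(s_t)-\sum_{j\ge t}\gamma^{j-t}R(s_j,a_j)\Big].$$

When the MDP is random, the expectation includes its choice. Calls made before the first action count toward timestep $0$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $n_S\ge10$, $\sigma\le1$, $\gamma\ge1/2$ and $\epsilon\le cH$. There is a distribution over control-affine MDPs with $n,n_A\le n_S$ such that every randomized agent that starts at the origin and makes at most $T$ calls per timestep has $\mathrm{gap}_t\ge2\epsilon$ whenever*

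$$(t+H)(T+1)\le c\,e^{c\min\{K,\,n_S\}}.$$

Taking $t=0$ shows that an $\epsilon$-planner needs $T+1>(c/H)e^{c\min\{K,n_S\}}$. Since $H\le K^3$, this matches Theorem 2 when $K\le n_S$. Larger $t$ covers learning: an agent with few calls per step remains suboptimal in expectation for exponentially many steps, even when given $M$. This includes any implementation of KWIK-RMAX that reaches $\phi$ and $R$ through such calls.

## 3.1 Construction

The action slightly shifts a $k$-dimensional Gaussian. A quadratic statistic converts the shift into a bias of order $\beta$. One further coordinate accumulates this bias for $L^2$ steps, which multiplies its effect on the reward by $L$.

Divide states by $\sigma$, so that the noise is standard, and put $G=n_S/\sigma^2$. In these units, any matrix $M'$ with $\|M'\|_{\rm F}^2\le G$ is allowed after a rotation of the state space. Indeed, rotations preserve the noise, and at most $n_S-1$ plane rotations make the diagonal of $M'M'^T$ constant. Each mixes an entry above the mean with one below it until one of them equals the mean.

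The construction has these parameters:

- an integer $k<n_S$, a compact convex subset $A$ of the unit ball of $\mathbb R^k$, and a continuous convex cost $\ell:A\to[0,1]$;
- a $k\times k$ matrix $0\preceq Q\preceq I$ with eigenvalues $\lambda_i$, and a threshold $\tau\in[0,1]$;
- numbers $1\le L\le\sqrt H$ and $0<\beta\le1/(4L)$.

Put $r^2=2\beta\sqrt k$ and $\tilde Q=Q(I+Q^2/k)^{-1}$. The *score* of an action is $\Phi(a)=a^T\tilde Qa-\tau\in[-1,1]$. Let $\chi(0)=0$ and, for nonzero $y\in\mathbb R^k$,

$$\chi(y)=\sin\Big(\frac{y^TQy}{2\sqrt k}-\frac12\sum_i\arctan\frac{\lambda_i}{\sqrt k}-\beta\tau\Big).$$

A state has components $y\in\mathbb R^k$ and $x\in\mathbb R$. Any remaining coordinates are pure noise. Write

$$\mu=\sin(x/L),\qquad\bar\mu=\mu+\frac{(1-\mu^2)\chi(y)}{2L}\in[-1,1].$$

The dynamics and reward are

$$y'=ra+w,\qquad x'=L\arcsin\bar\mu+w',\qquad R=\frac{2+\mu-\ell(a)}4 . \tag{6}$$

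This MDP is control-affine. Its features are $\phi=2^{-1/2}(a,\frac2\pi\arcsin\bar\mu)$, and $M'=\sqrt2\operatorname{diag}(rI_k,\pi L/2)$, padded with zero rows. It is allowed provided

$$4\beta k^{3/2}+5L^2\le G. \tag{7}$$

## 3.2 Analysis

**Lemma 4** *For $y\sim N(ra,I_k)$, the mean $\bar\chi(a)=E\chi(y)$ equals $C(a)\sin(\beta\Phi(a))$, where $e^{-1/2}\le C(a)\le1$.*

**Proof:** For a scalar $Y\sim N(z,1)$ and real $t$,

$$Ee^{\mathrm itY^2}=(1-2\mathrm it)^{-1/2}\exp\frac{(\mathrm it-2t^2)z^2}{1+4t^2}.$$

Apply this in an eigenbasis of $Q$, with $t=\lambda_i/(2\sqrt k)$. The product has argument $\frac12\sum_i\arctan(\lambda_i/\sqrt k)+\beta a^T\tilde Qa$. Its modulus is at most $1$ and at least $(1+1/k)^{-k/4}e^{-r^2/(2k)}\ge e^{-1/2}$. Subtract the phase appearing in $\chi$ and take imaginary parts. $\square$

The next lemma gives the return of every policy, however it uses the history.

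**Lemma 5** *Let $\gamma\ge1/2$. There is a number $\Delta\ge HL\beta/80$, depending only on $\gamma,L,\beta$, such that every policy started at the origin has expected return*

$$\frac H2+\frac\Delta H\sum_{t\ge0}\gamma^tI_t .$$

*Here $I_t$ depends only on the policy through time $t$, and:*

1. *$I_t\le E[\Phi(a_t)_+-4\ell(a_t)]$.*
2. *If $a_t$ is a fixed action $a$ with $\ell(a)=0$ and $\Phi(a)\ge0$, then $I_t\ge\Phi(a)/8$.*

**Proof:** Let $\rho=e^{-1/(2L^2)}$. Given the history through $a_t$, the variables $x_{t+1}$ and $y_{t+1}$ are independent, and $\mu_{t+1}$ has mean $\rho\bar\mu_t$. Therefore $E\mu_0=E\mu_1=0$ and

$$E\mu_{t+2}=\rho E\mu_{t+1}+\frac\rho{2L}E[(1-\mu_{t+1}^2)\bar\chi(a_t)].$$

Multiplying by $\gamma^{t+2}$ and summing gives

$$\sum_t\gamma^tE\mu_t=\Gamma\sum_t\gamma^tE[(1-\mu_{t+1}^2)\bar\chi(a_t)],\qquad\Gamma=\frac{\gamma^2\rho}{2L(1-\gamma\rho)} .$$

Since $1-\gamma\rho\le1/H+1/(2L^2)\le3/(2L^2)$ and $\gamma^2\rho\ge e^{-1/2}/4$, we have $\Gamma\ge L/20$. Since $\rho/(1-\rho)\le2L^2$, we have $\Gamma\le L$. The stated formula holds with

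$$\Delta=\frac{H\Gamma\beta}4,\qquad I_t=E\Big[(1-\mu_{t+1}^2)\frac{\bar\chi(a_t)}\beta-\frac{\ell(a_t)}{\Gamma\beta}\Big].$$

Claim 1 follows from Lemma 4 and $\Gamma\beta\le1/4$.

For Claim 2 we show that the accumulator does not saturate. The same conditional independence and $|\bar\chi|\le\beta$ give

$$E\bar\mu_t^2\le E\mu_t^2+\frac\beta L+\frac1{4L^2}\le E\mu_t^2+\frac1{2L^2}.$$

The double-angle formula gives $E\mu_{t+1}^2=(1-\rho^4)/2+\rho^4E\bar\mu_t^2$. Since $\rho^4/(2L^2)\le(1-\rho^4)/4$,

$$E\mu_{t+1}^2\le\tfrac34(1-\rho^4)+\rho^4E\mu_t^2 .$$

By induction, $E\mu_t^2\le3/4$ for all $t$. Finally, when $\Phi(a)\ge0$, Lemma 4 and $\beta\le1/4$ give $\bar\chi(a)\ge\beta\Phi(a)/2$. $\square$

**Lemma 6** *Let $C\ge1$, $n_S\ge10$, $\sigma\le1$, $\gamma\ge1/2$ and $\epsilon\le H/(320C)$. One can choose $L$, $\beta$ and an integer $1\le k_0<n_S$ so that $\Delta\ge C\epsilon$, condition (7) holds for all $k\le k_0$, and $k_0\ge c_C\min\{K,n_S\}$. The constant $c_C>0$ depends only on $C$.*

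**Proof:** Take

$$L^2=\min\{H,G/10\},\qquad\beta=\frac{80C\epsilon}{HL},\qquad k_0=\min\{n_S-1,\lfloor(G/(8\beta))^{2/3}\rfloor\}.$$

Then $L\ge1$, $\beta\le1/(4L)$ and $\Delta\ge C\epsilon$. Each term on the left of (7) is at most $G/2$. Also $G/(8\beta)\ge GL/2\ge5$, so rounding down loses at most a factor of two.

If $L^2=H$, then $(G/(8\beta))^{2/3}=K/(640C)^{2/3}$. Otherwise it is at least $(GL/2)^{2/3}=G/40^{1/3}\ge n_S/4$. $\square$

**Proof:** (of Theorem 3)

**Step 1: hiding a direction.** Apply Lemma 6 with $C=128$ and $k=k_0$. Let $A$ be the unit ball, $Q=I$ and $\tau=1/4$. Draw $v$ uniformly from the unit sphere and use the cost

$$\ell_v(a)=\operatorname{dist}\big(a,\operatorname{conv}(\tfrac12A\cup\{v\})\big).$$

Let $\ell_0(a)=(\|a\|-1/2)_+$. Say that a vector $p$ *misses* if $\langle p,v\rangle\le\|p\|/2$, and *hits* otherwise. For a unit vector $u$, the cap $\{v:\langle u,v\rangle>1/2\}$ has measure at most $e^{-k/8}$ (Ball, 1997, Lemma 2.2). So each fixed vector hits with probability at most $e^{-k/8}$.

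**Step 2: calls that miss reveal nothing.** If a unit vector $u$ misses, the convex hull above lies in the half-space $\langle\cdot,u\rangle\le1/2$. Thus $\ell_v(a)\ge(\langle a,u\rangle-1/2)_+$, with equality on the ray through $u$. In particular, an evaluation at an action that misses gives the same answer for $\ell_v$ and $\ell_0$.

A tracking call minimizes $\kappa'\ell_v(a)+\|a-p\|^2$ over $A$, for some $\kappa'\ge0$ and $p\in\mathbb R^k$ determined by the call. If $p=0$, the answer is $0$. If $p\ne0$ misses, put $u=p/\|p\|$. Replacing $a$ by $\langle a,u\rangle_+u$ increases neither term, so the unique minimizer lies on the ray through $u$. The same is true for $\ell_0$, and the two costs agree on that ray. The answers therefore coincide.

Run the agent with $\ell_v$ and with $\ell_0$, using the same noise and internal randomness. The runs agree until a call or an action hits, and the second run is independent of $v$. Consequently,

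$$\Pr(a_j\text{ hits})\le(j+1)(T+1)e^{-k/8}. \tag{8}$$

**Step 3: comparing returns.** If $a$ misses, then $\Phi(a)_+\le(\|a\|^2-1/4)_+\le\frac32\ell_v(a)$. By Lemma 5, the agent's $I_j$, averaged over $v$, is at most the right side of (8).

Compare the agent with the policy that follows it before time $t$ and plays $v$ from then on. We have $\ell_v(v)=0$ and $\Phi(v)=k/(k+1)-1/4\ge1/4$. So this policy has the same $I_j$ for $j<t$, and $I_j\ge1/32$ for $j\ge t$. The difference of the two returns is at most $\gamma^t\mathrm{gap}_t$. Hence

$$\mathrm{gap}_t\ge\frac\Delta H\sum_{j\ge t}\gamma^{j-t}\Big(\frac1{32}-(j+1)(T+1)e^{-k/8}\Big)=\Delta\Big(\frac1{32}-(t+H)(T+1)e^{-k/8}\Big).$$

If $(t+H)(T+1)\le e^{k/8}/64$, this is at least $\Delta/64\ge2\epsilon$. $\square$

## 3.3 The Black-Box Assumption

Theorem 3 hides a direction inside the reward function. The same exponent arises from a reduction in which the whole MDP is given by explicit formulas. For a graph on $k$ vertices with degrees at most $d_0$, let $\mathrm{mc}$ be the size of its maximum cut divided by $d_0k/2$.

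**Theorem 4** *For each $\zeta\in(0,1)$ there is $c>0$ with the following property. Let $n_S\ge10$, $\sigma\le1$, $\gamma\ge1/2$, $\epsilon\le cH$ and $2/\zeta\le k\le c\min\{K,n_S\}$. From such a graph and any $\tau\in[0,1]$, one can construct in $\operatorname{poly}(n_S)$ real operations a control-affine MDP in which*

$$\mathrm{mc}\le\tau\ \Rightarrow\ V^*(0)\le H/2,\qquad\mathrm{mc}\ge\tau+\zeta\ \Rightarrow\ V^*(0)\ge H/2+2\epsilon .$$

*Its action set is a box, and its reward does not depend on the action.*

**Proof:** Apply Lemma 6 with $C=32/\zeta$. Use (6) with $A=[-k^{-1/2},k^{-1/2}]^k$, $\ell=0$, and $Q$ the graph Laplacian divided by $2d_0$. A convex function on a box is maximized at a vertex, so $\max_Aa^TQa=\mathrm{mc}$. Also $0\preceq Q-\tilde Q\preceq I/k$.

In the first case, $\Phi\le0$ everywhere, and Lemma 5 bounds every return by $H/2$. In the second, some action has score at least $\zeta/2$. Repeating it earns at least $H/2+\Delta\zeta/16\ge H/2+2\epsilon$. $\square$

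Polynomially many simulated runs of an $\epsilon$-planner distinguish the two cases. Suppose that, for some constants $d_0$ and $\zeta$, this gap version of MAX-CUT needs randomized time $2^{\Omega(k)}$ in the planner's model of computation. Then explicit instances with $K\le n_S$ need time $e^{\Omega(K)}$. For Turing machines, that hypothesis follows from the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017) by the linear-size reductions of Papadimitriou and Yannakakis (1991).

## 3.4 The Affinity Assumption

Without affinity, a tracking call solves a nonconvex problem for free. Even so, the cost becomes exponential in the dimension.

**Theorem 5** *Let $n_S\ge3$, $\sigma\le1$ and $\gamma\ge1/2$. There is a distribution over linearly parameterized MDPs with $n,n_A\le n_S$ on which every agent making at most $T$ calls per timestep has $\mathrm{gap}_t\ge H/520$ whenever $(t+H)(T+1)\le\frac12e^{(n_S-2)/8}$.*

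**Proof:** Work with standard noise and $M'=I$. Let $k=n_S-2$, and draw $v$ uniformly from the unit sphere of $\mathbb R^k$. An action is a pair $(\vartheta,u)$ with $\vartheta\in[0,2\pi]$ and $u$ in the unit ball of $\mathbb R^k$. Define

$$\varrho(u)=\sqrt{\tfrac14-(\langle u,v\rangle-\tfrac12)_+^2},\qquad\phi=\tfrac12(\varrho(u)\cos\vartheta,\ \varrho(u)\sin\vartheta,\ u).$$

Let $R(s)=\exp(-(s(1)^2+s(2)^2)/2)$. The expected next reward is $\frac12e^{-\varrho(u)^2/16}$. It equals $1/2$ at $u=v$, and is smaller by at least $1/130$ whenever $u$ misses.

A tracking call minimizes $\|2\phi-(p'',p')\|^2$ for some $p''\in\mathbb R^2$ and $p'\in\mathbb R^k$. Let $u_0$ be the projection of $p'$ onto the unit ball. For any action, the objective is at least

$$(\|p''\|-\varrho(u))^2+\|p'-u_0\|^2+\|u-u_0\|^2 .$$

If $p'$ misses, then $\langle u_0,v\rangle\le1/2$, and so

$$(\|p''\|-\varrho(u))^2-(\|p''\|-\tfrac12)^2\ge\varrho(u)^2-\tfrac14\ge-\|u-u_0\|^2 .$$

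Thus $u_0$, with $\vartheta$ the angle of $p''$ (zero if $p''=0$), is a minimizer. Break ties in its favor.

Calls and actions that miss now behave exactly as they would with $\varrho\equiv1/2$. The coupling that proved (8) applies to the components $u_j$. Therefore

$$\mathrm{gap}_t\ge\frac{\gamma H}{130}\big(1-(t+H)(T+1)e^{-k/8}\big)\ge\frac H{520}.\qquad\square$$

## 3.5 Related Work

Chow and Tsitsiklis (1989) proved lower bounds exponential in the dimension for deterministic algorithms on general Lipschitz MDPs. For finitely many actions, Kearns et al. (1999) remove the dependence on the state space at a cost exponential in the horizon. Rust (1997) uses random grids under regularity assumptions on the transition densities. Our shared tables descend from his method, and Lev-Yehudi and Indelman (2026) also share sampled successors between states.

The closest upper bound we know is that of Belomestny et al. (2024), who allow continuous actions and Gaussian transitions. Their complexity excludes the maximization over actions, and their bound for Gaussian transitions is exponential in the dimension. In our setting that maximization determines the exponent. Step 3 of Section 2.3 is a form of the total-variance argument (Azar et al., 2013).

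The exponential lower bounds of Weisz et al. (2021) and Kane et al. (2023) concern linear value functions, rather than linear dynamics with Gaussian noise. Hiding a spike on a ball is a standard device in oracle lower bounds for convex bodies (see Brieden et al., 2001). The scale $r^2\asymp\sqrt k$ is the Gaussian detection threshold (Ingster & Suslina, 2003), and its use in Theorem 4 resembles birthday repetition (Aaronson et al., 2014). To our knowledge, the accumulator (6) and the planning exponent (1) are new.

## Conclusion

With evaluation and tracking calls, and in the parameter range of Theorem 3, control-affine planning has exponent $\Theta(K)$ until $K$ reaches the state dimension. Beyond that point, and for unrestricted features, discretization is optimal up to a logarithmic factor in the exponent and polynomial factors outside it.

Removing that logarithm remains open. Our planner also assumes a known model. The optimistic model inside KWIK-RMAX need not be control-affine, so we have not shown that $e^{O(K)}$ computation and polynomial sample complexity can be achieved together.
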